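# Stopping Rules for Local Search in k-Median and Facility Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search for metric $k$-median stops when no solution within $p$ swaps is cheaper. Arya et al. showed that this guarantees a ratio of $3+2/p$. We ask how much better one can do with the same information. A *stopping rule* sees the exact costs of all $k$-facility solutions within $p$ swaps of the current one, and nothing else. It may use unlimited computation, but it must accept some solution of every instance.

We show that every rule has locality gap at least $5-O(1/k)$ for $p=1$, and at least $3-O(p^2/k)$ in general. The threshold $\sqrt k$ is the right one: for $p\ge C_\epsilon\sqrt k$ there is a rule, not claimed to be efficient, with gap at most $1+\epsilon$. The usual rule has gap at least $3-o(1)$ for all $p=o(k)$.

For uncapacitated facility location we prove a similar lower bound of 3 for rules that accept every optimum solution. For the capacitated procedure of Arya et al., with operations priced as they specify, we raise the lower bound on the locality gap from 3 to $11/3$.

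## 1. INTRODUCTION

In the $k$-median problem we open $k$ facilities so as to minimize the total distance from the clients to their nearest open facilities. In uncapacitated facility location (UFL), opening costs replace the bound $k$. In the capacitated variant considered here, a facility serves a limited number of clients but may be opened many times.

Local search is a standard method for all three problems. Its quality is measured by the *locality gap*, the worst ratio between the cost of a solution at which it may stop and the optimum. Improving on Korupolu, Plaxton and Rajaraman [7], Arya et al. [1] proved a gap of $3+2/p$ for $k$-median with $p$ simultaneous swaps and a gap of 3 for UFL. They gave matching examples for both. For their capacitated procedure they placed the gap between 3 and 4 and left its value open.

Better algorithms for $k$-median are now known. Cohen-Addad et al. [4] obtained $2+\epsilon$, and a recent preprint [9] gives $1+2/e+\epsilon$. Within local search, Cohen-Addad, Gupta, Hu, Oh and Saulpic [5] reached $2.836+\epsilon$ with a potential that involves each client's two nearest facilities. These algorithms inspect individual distances, whereas the procedure of [1] only evaluates the costs of solutions.

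That procedure also discards most of what it evaluates. It records only whether a neighbor is cheaper, although the actual costs reveal how different swaps interact. One could use them to break ties, to smooth the objective, or to predict that a distant solution is better. The known tight examples do not exclude such improvements, since each is built against a particular objective. We therefore allow an arbitrary test on the costs within $p$ swaps, and call it a *$p$-rule*.

**Our Results:** Throughout, clients may have arbitrary nonnegative demands.

1. For $k$-median, every 1-rule has gap at least $5-O(1/k)$, and every $p$-rule has gap at least $3-O(p^2/k)$. So the constants 5 and 3 of [1] are limits of the information used. In particular, no potential computed from the costs within $o(\sqrt k)$ swaps can do what the potential of [5] does.

2. If $p\ge C_\epsilon\sqrt k$, the costs within $p$ swaps of any solution $S$ determine the optimum value to within $\epsilon\cdot\mathrm{cost}(S)$. This gives a $p$-rule with gap $1+O(\epsilon)$. With $p$ larger by a factor $O(\sqrt{\log k})$, the costs around a local optimum suffice to produce a $(1+\epsilon)$-approximate solution with probability at least $1/2$. These statements concern information, and we do not bound the computation.

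3. For UFL with $2k$ facilities, let a rule see all opening costs and the cost of every solution with at most $p$ new facilities. If it accepts every optimum solution, its gap is at least $3-O(p^2/k)$.

4. The capacitated procedure of [1], with its operations priced as in that paper, has gap at least $11/3$. No uniform scaling of the facility costs brings its gap below $(11+\sqrt{97})/6>3.47$.

The closest earlier idea is the approximate inclusion-exclusion of Linial and Nisan [8]. They showed that intersections of about $\sqrt k$ sets are needed, and suffice, to estimate a union of $k$ sets. Our lower bounds use the same duality with polynomials, and our upper bound uses a complex-analytic argument in the style of Borwein, Erdélyi and Kós [2]. Two difficulties are specific to $k$-median. A swap opens and closes facilities together, so gains and losses are never seen separately. Also, closing $p+1$ facilities can incur an arbitrarily large penalty that is invisible within $p$ swaps. Chakrabarty and Huang [3] reconstruct coverage functions from their values, but their queries are unrestricted and grow in number with the universe.

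Section 2 sets up the model. Section 3 treats $k$-median, with the lower bounds in Sections 3.1 and 3.2 and the upper bounds in Sections 3.3 to 3.5. Sections 4 and 5 treat the facility location problems, and Section 6 lists open questions.

## 2. NOTATION AND PRELIMINARIES

An instance has a set $F$ of facilities, finitely many clients $j$ with real demands $d_j\ge0$, and a metric $c$. Distinct points may be at distance zero. For $k$-median, a *solution* is a set $T$ of exactly $k$ facilities, and $\mathrm{cost}(T)=\sum_j d_j\,c(j,T)$. The optimum value of an instance $I$ is $\mathrm{opt}(I)$.

The *$p$-view* of a solution $S$ consists of $F$, $S$, and the table of values $\mathrm{cost}(T)$ for all solutions $T$ with $|T\setminus S|\le p$. A *$p$-rule* accepts or rejects each $p$-view, and it must accept at least one solution of every instance. For a given $k$, its *gap* is the supremum of $\mathrm{cost}(S)/\mathrm{opt}(I)$ over all instances $I$ and accepted solutions $S$.

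The usual rule accepts $S$ if no entry of the table is below $\mathrm{cost}(S)$. More generally, $p$-swap local optimality for any potential computed from $r$-views is a $(p+r)$-rule.

We often describe a client only by its distances to the facilities. These extend to a metric, by shortest paths, whenever
$$|c_{ji}-c_{ji'}|\le c_{ii'}\le c_{ji}+c_{ji'}\quad\text{for all } i,i'\in F.\tag{1}$$

Two of our constructions use the following setting. Let $F$ be the disjoint union of $S$ and $O$, with $|S|=|O|=k$ and all facilities at mutual distance 2. For $B\subseteq F$, a *$B$-client of mass $\mu$* has demand $\mu/2$. It is at distance 1 from the facilities in $B$ and at distance 3 from the rest, so it satisfies (1). For a nonempty set $T$ of open facilities it pays
$$\mu/2+\mu\,[T\cap B=\emptyset].$$

We say that a function of $T$ is *realized with mass $M$* if it equals $\sum_B\mu_B[T\cap B=\emptyset]$, where $\mu_B\ge0$ and $\sum_B\mu_B=M$. The corresponding clients never pay more than $3M/2$ in total. Write $a=|S\setminus T|$ and $t=|T\cap O|$. For $R\subseteq O$, let $m_\theta(R)=\theta^{|R|}(1-\theta)^{k-|R|}$. We use the following realizations, in which $s$ ranges over $S$ and $o$ over $O$.

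| Function | Sets $B$ | Mass of each | Total mass |
|---|---|---|---|
| $a$ | $\{s\}$ | $1$ | $k$ |
| $k-t$ | $\{o\}$ | $1$ | $k$ |
| $a(1-t/k)$ | $\{s,o\}$ | $1/k$ | $k$ |
| $(1-\theta)^t$ | $R$ | $m_\theta(R)$ | $1$ |
| $a(1-\theta)^t$ | $\{s\}\cup R$ | $m_\theta(R)$ | $k$ |

**Lemma 2.1 (Interpolation).** *For every $p\ge1$ there are finitely many points $\theta_i\in[1/(8p^2),1/2]$ and reals $\lambda_i$, with $\sum_i|\lambda_i|\le2$, such that $Q(0)=\sum_i\lambda_iQ(\theta_i)$ for all real polynomials $Q$ of degree at most $p$.*

**Proof.** Let $\|Q\|$ be the maximum of $|Q|$ on $[0,1/2]$, and let $J=[1/(8p^2),1/2]$. Markov's inequality for polynomials gives $\|Q'\|\le4p^2\|Q\|$. Hence $\|Q\|\le\max_J|Q|+\|Q\|/2$, and so $|Q(0)|\le2\max_J|Q|$.

The functionals $Q\mapsto\pm2Q(\theta)$, $\theta\in J$, have a compact convex hull in the finite-dimensional dual space. By the last inequality, no polynomial separates $Q\mapsto Q(0)$ from this hull. It therefore lies in the hull. ∎

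## 3. THE K-MEDIAN PROBLEM

A rule may reject any particular bad solution, and it may even reject some optimum solutions. For a lower bound we need an instance in which *every* solution is either bad or has the same view as a bad solution of another instance.

### 3.1 A lower bound for single swaps

Let $k\ge64$, $r=\lfloor k/8\rfloor$ and $K=r/4$. The instance $I_0$ has $k-r$ *sites* and one *depot*, at mutual distance 1. Each site holds three facilities and a client of unit demand. The depot holds $k+1$ facilities. One more unit client is at distance $K$ from every facility. A solution costs $K$ plus the number of sites that it leaves empty, and the optimum is $K$.

Let $S$ be an accepted solution, with $e$ empty sites. If $e\ge r$, its ratio is at least 5. So assume $e<r$.

Call $s\in S$ *sole* if it lies in a site with no other open facility, and *spare* otherwise. Closing $s$ and opening $o$ changes the cost by
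$$[s\text{ is sole and }o\text{ is outside its site}]-[o\text{ is in an empty site}].\tag{2}$$

Let $N$ be the number of spare facilities. Counting occupied sites gives $k-N\le k-r-e\le k-N/2$. Hence $r+e\le N\le2(r+e)\le4r-2$. Put
$$b=N-e-1,\qquad D=N/2+2b+e+3,\qquad w=D/(K-1).$$
Then $0\le b\le k-N$. Since $r\le D\le10r$ and $r/8\le K-1\le r$, we have $1\le w\le80$.

We build an instance $I_1$ on the same facilities from the shortest paths of a graph. Let $h$ be a closed facility of the depot.

1. Join $h$ to each spare facility by a path of length 1, with a unit client at its midpoint.
2. Join $h$ to each sole facility by an edge of length $w$.
3. Choose $b$ sole facilities and call their sites *split*. Join each of them to the other two facilities of its site by edges of length 2. Place a client of demand $1/2$ at each of those two.
4. Join every other sole facility $s$ to the other two facilities of its site by edges of length 1. Place a unit client at $s$.
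5. For each empty site, place its facilities and a unit client at one vertex. Join this vertex to every spare facility by an edge of length $w+1$.
6. Join each remaining closed facility to $h$ by an edge of length 1.

Let $U$ be the set of closed facilities attached in steps 4 and 6. Add a final unit client at distance $w+2$ from the facilities in $U$ and $w+3$ from the others. It satisfies (1), because all facilities are within $w+2$ of $h$ and each member of $U$ is at distance at least 1 from every other facility. In $I_1$,
$$\mathrm{cost}(S)=N/2+2b+e(w+1)+w+3=D+w(e+1)=w(K+e).$$

Now close $s$ and open $o$. Suppose first that $s$ is sole and $o$ is in its site. If the site is split, one client's payment falls by 1 and the other's rises by 1. If it is not split, the client at $s$ pays 1 more and the final client pays 1 less. In both cases the change is zero.

For any other swap, the change is a loss minus a gain.

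- The loss falls on the clients attached to $s$ in step 1, 3 or 4, whose total demand is 1. They move to $h$ if $o=h$, and through $h$ to a spare facility otherwise. The loss is $w\,[s\text{ is sole}]+[o\ne h]$.
- The gain is 0 if $o=h$. It is 1 if $o$ is in $U$ or in a split site, and $w+1$ if $o$ is in an empty site.

In every case the change is $w$ times (2). After we divide all distances of $I_1$ by $w$, the solution $S$ has the same 1-view in $I_0$ and $I_1$. So it is accepted in $I_1$.

For comparison, open $h$, the two closed facilities of each split site, the sole facility of each unsplit site, and one facility of each empty site. This opens $1+2b+(k-N-b)+e=k$ facilities. Before rescaling, it costs at most $N/2+w+3\le N/2+83$, while $\mathrm{cost}(S)\ge N/2+2(b+e)+4\ge5N/2$. Since $N\ge r$, we obtain the first lower bound.

**Theorem 3.1.** *Let $k\ge64$ and $r=\lfloor k/8\rfloor$. Every 1-rule for metric $k$-median has gap at least $5r/(r+166)=5-O(1/k)$.*

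### 3.2 A lower bound for multi-swaps

Consider an instance with $2k$ facilities and one client equidistant from all of them. All solutions cost the same, so the rule must accept a view whose table is constant. We construct a bad solution with such a view.

We use the setting $F=S\cup O$ of Section 2, where now $a=t$. Take the clients that realize $2t(k-t)/k^2$ with mass 2. Also place a client of demand $1/k$ at each $o\in O$. So far,
$$\mathrm{cost}(T)=1+\frac{2t(k-t)}{k^2}+\frac{2(k-t)}k=3-\frac{2t^2}{k^2}.\tag{3}$$
This is a variant of the known examples with gap 3 (see [1, 5]). Its quadratic term reveals that $O$ is better. We cancel that term for $t\le p$ with clients of small total mass.

Assume $8p^2\le k$, since otherwise the bound we prove is trivial. Let
$$Q_t(\theta)=\frac{(1-\theta)^t-1+t\theta}{\theta^2}.$$
For $t\le p$ this is a polynomial in $\theta$ of degree at most $p$, with $Q_t(0)=\binom t2$. By Lemma 2.1, the function
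$$\psi(t)=\frac2{k^2}\Big(t+2\sum_i\lambda_iQ_t(\theta_i)\Big)$$
equals $2t^2/k^2$ for all $t\le p$.

The $\lambda_i$ may have either sign. We must therefore realize both $Q_t(\theta)$ and $-Q_t(\theta)$, up to additive constants, for $1/k\le\theta\le1/2$. By the table, the first needs mass at most $1/\theta^2+k/\theta\le2k/\theta$. For the second, we use
$$1-(1-\theta)^t=\int_0^\theta t(1-\phi)^t\,\frac{d\phi}{1-\phi}.$$
Since $a=t$, integrating the last row of the table realizes this function with mass at most $2k\theta$. The term $-t/\theta$ is realized by the second row, up to a constant, with mass $k/\theta$. So $-Q_t(\theta)$ needs mass at most $3k/\theta$.

At each $\theta_i$, both masses are at most $24kp^2$. Hence $\psi$ is realized, up to a constant, with mass at most $(2/k^2)(k+96kp^2)\le194p^2/k$.

Add these clients to (3). The $p$-view of $S$ becomes constant, with
$$\mathrm{cost}(S)\ge3,\qquad\mathrm{cost}(O)\le1+291p^2/k.$$
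In the one-client instance, choose the common cost to be this value of $\mathrm{cost}(S)$. The rule accepts some solution there, and we name the facilities of our construction so that this solution is $S$. This proves the second lower bound.

**Theorem 3.2.** *For all $k,p\ge1$, every $p$-rule for metric $k$-median has gap at least $3/(1+291p^2/k)$.*

By Carathéodory's theorem for cones, reweighting $k^{O(p)}$ of the clients reproduces both the view and $\mathrm{cost}(O)$. So polynomially many clients suffice for fixed $p$. Also, closing $\ell$ facilities of $O$ adds only $4\ell/k$ to the bound on its cost. The lower bound therefore survives comparison with an optimum that has a constant number of facilities fewer, as in [5].

### 3.3 A rule for larger neighborhoods

Theorem 3.2 gives nothing once $p$ is a large multiple of $\sqrt k$. The usual rule is still poor in that range. To see this, change the demand at each $o\in O$ in (3) to $(1-p/k)/k$. Then $\mathrm{cost}(T)-\mathrm{cost}(S)=2t(p-t)/k^2$, so $S$ is a $p$-swap local optimum with ratio at least $3-2p/k$.

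We use the following rule instead.

> **Consistency rule.** Accept a view if it is the view of an optimum solution of some metric instance.

This rule accepts every optimum solution, so it is a $p$-rule.

Its analysis must use the triangle inequality. Without it, we could give each solution $T\ne O$ a unit client at distance 1 from the facilities of $T$ and 0 from the others. Then $O$ would cost 0 and every other solution would cost 1, and no rule with $p<k$ would have a bounded gap.

### 3.4 The analysis

Let $I$ and $I'$ have the same $p$-view at $S$, and let $K$ be the common cost of $S$. Fix an integer $q\ge8$. Let $S^*$ be optimum in $I$, and let $s_j$ and $o_j$ be the distances from a client $j$ of $I$ to $S$ and $S^*$. We move randomly from $S$ most of the way to $S^*$, and show that the expected cost is nearly the same in both instances.

An *exchange system* is a family of pairs $(A_i,B_i)$. The sets $A_i\subseteq S\setminus S^*$ and $B_i\subseteq S^*\setminus S$ are all disjoint, and $1\le|A_i|=|B_i|\le q$. For a set $Y$ of indices, $T_Y$ is obtained from $S$ by replacing $A_i$ with $B_i$ for each $i\in Y$. We require that
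$$c(j,T_Y)\le s_j+2o_j\quad\text{for every }Y\text{ and every client }j\text{ of }I.\tag{4}$$
Deleting pairs from an exchange system leaves an exchange system. A facility of $S^*\setminus S$ is *lost* if it lies in no $B_i$.

The next lemma adapts the partition of [1], in the nearest-facility form due to Gupta and Tangwongsan [6].

**Lemma 3.3 (Exchanges).** *There is a random exchange system in which each facility is lost with probability at most $1/q$.*

**Proof.** Map each $o\in S^*\setminus S$ to a nearest facility $\eta(o)\in S$. The *degree* of $s\in S\setminus S^*$ is $|\eta^{-1}(s)|$. Give $m-1$ facilities of degree zero to each facility of degree $m\ge1$. Give one facility of degree zero to each $o$ with $\eta(o)\in S^*$. Since $|S\setminus S^*|=|S^*\setminus S|$, there are exactly enough.

Form the pairs as follows.

- Pair each $o$ with $\eta(o)\in S^*$ with the facility that it received.
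- If $s$ has degree between 1 and $q$, let $s$ and the facilities that it received form a set $A_i$, with $B_i=\eta^{-1}(s)$.
- If $s$ has larger degree, omit a uniformly random member of $\eta^{-1}(s)$. Pair the other members one by one with the facilities that $s$ received.

Only omitted facilities are lost, which gives the probability bound. If $o\in S^*$ is not in $T_Y$, then $\eta(o)$ is. A client $j$ of $o$ then travels at most $o_j+c_{o\,\eta(o)}\le o_j+(o_j+s_j)$, which proves (4). ∎

Fix an exchange system, and put each index in $Y$ independently with probability $x$. Let $f(x)$ and $g(x)$ be the expected costs of $T_Y$ in $I$ and $I'$. Both are polynomials of degree at most $k$.

Let $W$ be the sum of $d_j(s_j+o_j)$ over the clients of $I$ whose facility in $S^*$ is lost. The same sum over all clients is at most $2K$. So (4) gives
$$f(1-1/q)\le\mathrm{opt}(I)+W+2K/q.\tag{5}$$

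No bound like (4) need hold in $I'$, where $T_Y$ may be arbitrarily expensive. We control this by keeping a few facilities of $S$ open. For an integer $L\le k$ and a client $j$ of $I'$, let $Z_j$ consist of the $L$ facilities of $S$ nearest to $j$. Let $R_j$ be the largest of their distances from $j$. The system is *anchored* if every client $j$ of $I'$ is within $3R_j$ of a facility of $S$ that lies in no $A_i$.

**Lemma 3.4 (Extrapolation).** *Suppose $q^2\le L\le k$ and $p^2\ge128q^3Lk$. For an anchored exchange system, $g(1-1/q)\le f(1-1/q)+K/q$.*

**Proof.** Let $E=g-f$, which we may assume is not identically zero. Let $M$ be the maximum of $g$ on $[0,1-1/q]$, so that $M\ge g(0)=K$. We first bound $E$ in terms of $M$, and then use that bound to control $M$ itself.

*A bound on a disc.* In either instance, consider the event $c(j,T_Y)>\rho$. Unless it is impossible, it says that $Y$ contains the $\alpha$ indices whose $A_i$ meets the ball of radius $\rho$ around $j$, and avoids the $\beta$ indices whose $B_i$ meets that ball. Its probability $\pi_{j,\rho}(x)$ is therefore either identically zero or $x^\alpha(1-x)^\beta$. The expected cost is
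$$\sum_jd_j\int_0^\infty\pi_{j,\rho}(x)\,d\rho.$$
This is an identity of polynomials, so it also holds at complex arguments.

Let $\mathcal D=\{z:|z-1/2|\le1/2\}$. On $\mathcal D$ we have $|z|^2+|1-z|^2\le1$. Hence $|\pi_{j,\rho}(z)|$ is at most 1 and is nonincreasing in $\rho$. By (4), $|f(z)|\le3K$ on $\mathcal D$.

In $I'$, anchoring gives $\pi_{j,\rho}=0$ for $\rho\ge3R_j$. By monotonicity,
$$|g(z)|\le3\sum_jd_j\int_0^{R_j}|\pi_{j,\rho}(z)|\,d\rho.$$
For $\rho<R_j$ we have $\alpha<L$. Given a nonzero $z\in\mathcal D$, put $y=|z|^2/2\le1/2$. Then $|1-z|\le1-y$ and $|z|=(2/|z|)\,y$, so $|\pi_{j,\rho}(z)|\le(2/|z|)^L\pi_{j,\rho}(y)$. It follows that $|g(z)|\le3(2/|z|)^LM$.

The polynomial $H(z)=z^LE(z)$ thus has degree at most $2k$ and satisfies
$$|H(z)|\le M_1:=6\cdot2^LM\quad\text{on }\mathcal D.\tag{6}$$

*A bound near zero.* Let $u=\lfloor p/q\rfloor+1$. If $|Y|<u$, then $T_Y$ is in the view and costs the same in both instances. So $x^u$ divides $E(x)$, and in particular $u\le k$. Put $\delta=u/(32k)\le1/32$. The hypothesis on $p$ gives
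$$u\delta\ge\frac{p^2}{32q^2k}\ge4qL.\tag{7}$$

Apply the maximum principle to $H(z)/(2z-1)^{2k}$ outside $\mathcal D$. Together with (6), it shows that $|H(z)|\le M_1(1+16\delta)^{2k}\le M_1e^u$ on the circle $|z|=8\delta$. Now apply it to $H(z)/z^u$ inside this circle. Since $e^2<8$,
$$|H(z)|\le M_1e^{-u}(|z|/\delta)^u\quad\text{for }|z|\le\delta.\tag{8}$$

*A bound on the interval.* We claim that $|E(x)|\le6Me^{-L}$ for $0\le x\le1-1/q$. We use the inequality $2/x\le e^{1/x}$. The claim is clear at $x=0$. For $0<x\le\delta$, note that $u\ge L$ by (7), so (8) gives
$$|E(x)|\le6M(2/\delta)^Le^{-u}\le6Me^{(L-u\delta)/\delta}\le6Me^{-L}.$$

For $x\ge\delta$ we use the two-constants theorem [10]: if $|H|\le M_1$ on $\mathcal D$, and $|H|\le M_1e^{-u}$ on a boundary arc of harmonic measure $\omega$ at $x$, then $|H(x)|\le M_1e^{-u\omega}$.

The map $z\mapsto1/z-1$ sends the interior of $\mathcal D$ to the right half-plane. The boundary points $iv$ with $|v|\ge1/\delta$ come from an arc on which (8) holds. The harmonic measure of this arc at $x$ is
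$$\omega=\frac2\pi\arctan\frac{\delta(1-x)}x\ \ge\ \frac{\delta(1-x)}{2x}\ \ge\ \frac\delta{2qx},$$
where the first inequality holds because the argument of the arctangent is at most 1. By (7), $u\omega\ge2L/x$. Therefore
$$|E(x)|\le6M(2/x)^Le^{-2L/x}\le6Me^{-L},$$
which proves the claim.

Finally, $f\le3K$ on the interval, so the claim gives $M\le3K+6Me^{-L}$. Hence $M\le4K$, and $|E(1-1/q)|\le24Ke^{-q^2}\le K/q$. ∎

To anchor the system we use greedy clustering, as in [11]. Scan the clients of $I'$ in nondecreasing order of $R_j$. *Select* $Z_j$ if it is disjoint from all sets selected earlier. Every $Z_j$ meets a selected $Z_{j'}$ with $R_{j'}\le R_j$, and all of $Z_{j'}$ is then within $3R_j$ of $j$. So the system is anchored if each selected set has a facility that lies in no $A_i$.

Now take $L=q^2$ and suppose $p^2\ge128q^5k$. If $L>k$, then $p>k$, so the view contains every solution and the two optima are equal.

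Otherwise, draw a system from Lemma 3.3. Independently, mark a uniformly random facility in each selected set, and delete every pair that contains a marked facility. The resulting system is anchored. Each pair is deleted with probability at most $q/L=1/q$, so each facility is lost with probability at most $2/q$. Some outcome therefore has $W\le4K/q$. For this outcome, (5) and Lemma 3.4 give
$$\mathrm{opt}(I')\le g(1-1/q)\le\mathrm{opt}(I)+7K/q.$$

The roles of $I$ and $I'$ can be exchanged. Moreover, if the consistency rule accepts $S$ in $I$, we may choose $I'$ with $\mathrm{opt}(I')=K$. We have proved the upper bound.

**Theorem 3.5.** *Let $q\ge8$ be an integer and let $p^2\ge128q^5k$. If two metric $k$-median instances have the same $p$-view at $S$, their optimum values differ by at most $7\,\mathrm{cost}(S)/q$. In particular, the consistency rule has gap at most $q/(q-7)$.*

By Theorems 3.2 and 3.5, for every fixed $\gamma$ with $1<\gamma<3$, the least $p$ for which some $p$-rule has gap at most $\gamma$ is $\Theta(\sqrt k)$.

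### 3.5 Finding a solution from the view

The marking above depends on the distances of $I'$. With a slightly larger view, random deletion can replace it. Let $L=\lceil q^2\ln(8k)\rceil$ and $p^2\ge128q^3Lk$. As before, we may assume $L\le k$.

Given the view of an unknown instance $I'$ at $S$, choose any instance $I$ with that view. Draw a system for $I$ from Lemma 3.3, and delete each pair independently with probability $1/q$. Output $T_Y$, with $Y$ drawn at $x=1-1/q$.

There are at most $k$ selected sets for $I'$. Before the deletions, each of them either has a facility in no $A_i$ or meets at least $L/q$ pairs. So anchoring fails with probability at most $ke^{-L/q^2}\le1/8$. The expectation of $W$ is at most $4K/q$, so $W>32K/q$ with probability at most $1/8$.

If neither failure occurs, then (5), Lemma 3.4 and Theorem 3.5 give $g(1-1/q)\le\mathrm{opt}(I')+42K/q$. The excess of $\mathrm{cost}(T_Y)$ over $\mathrm{opt}(I')$ is nonnegative. It is therefore at most $126K/q$ with conditional probability at least $2/3$.

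**Theorem 3.6.** *Let $q\ge8$ be an integer and let $p^2\ge128q^3k\lceil q^2\ln(8k)\rceil$. From the $p$-view of $S$ alone, a randomized procedure with unbounded computation finds, with probability at least $1/2$, a solution of cost at most $\mathrm{opt}+126\,\mathrm{cost}(S)/q$.*

If $S$ is a single-swap local optimum, then $\mathrm{cost}(S)\le5\,\mathrm{opt}$ by [1], and the ratio is at most $1+630/q$.

## 4. UNCAPACITATED FACILITY LOCATION

In UFL, a solution is any nonempty set of facilities, and it pays their opening costs as well as the service cost. Here we allow a larger view. It contains all opening costs and the cost of every solution $T$ with $|T\setminus S|\le p$, however many facilities of $S$ are closed.

We restrict attention to rules that accept every optimum solution. This covers any test that rejects $S$ only when the view proves that a cheaper solution exists. It does not cover local search with scaled facility costs, which may reject an optimum solution.

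We again use $F=S\cup O$. Apply Lemma 2.1 to $(1-(1-\theta)^t)/\theta$, whose value at zero is $t$. Put $v_i=\lambda_i/(k\theta_i)$ and $\sigma=\sum_i|v_i|\le16p^2/k$. We may assume $\sigma\le1$, since otherwise the bound below is trivial. For $t\le p$, the lemma gives $t/k=\sum_iv_i(1-(1-\theta_i)^t)$. Hence
$$a\Big(1-\frac tk\Big)+\sum_{v_i<0}|v_i|\,a(1-\theta_i)^t=\Big(1-\sum_iv_i\Big)a+\sum_{v_i>0}v_i\,a(1-\theta_i)^t.\tag{9}$$

The table of Section 2 realizes the two sides of (9) with the same total mass. Let $I$ have the clients of the left side and $I'$ those of the right side. In both instances, a facility of $S$ costs $1-\sigma$ to open and a facility of $O$ is free. By (9), the views at $S$ agree.

The right side of (9) is at least $(1-\sigma)a$ for every $T$, and it is zero at $S$. So $S$ is optimum in $I'$, and its view is accepted. In $I$,
$$\mathrm{cost}(S)\ge(3/2-\sigma)k,\qquad\mathrm{cost}(O)\le(1+3\sigma)k/2.$$
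The ratio is at least $(3-2\sigma)/(1+3\sigma)\ge3-11\sigma$.

**Theorem 4.1.** *For metric UFL with $2k$ facilities, every rule that uses the above view and accepts all optimum solutions has gap at least $3-176p^2/k$.*

## 5. THE CAPACITATED FACILITY LOCATION PROBLEM

In this section we consider the specific procedure of [1]. Clients have unit demand. Each facility has a cost and a capacity, and any number of copies may be opened.

There are two operations. The first adds one copy of a facility, and we allow the whole assignment to be recomputed. The second closes a set $T$ of open facilities and opens enough copies of one facility $s'$ to serve their clients. As specified in [1], it is priced by sending exactly those clients to $s'$.

The *profit* of $s\in T$ is its opening cost minus the increase in its clients' service cost. The second operation improves the solution when the total profit exceeds the cost of the new copies. Our example relies on this pricing. It does not apply if the assignment is recomputed before the second operation is evaluated.

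### 5.1 The example

Let $m$ be a positive multiple of 3. Take a star with $m$ leaves and edges of unit length. Each leaf holds three clients, a *small* facility of capacity 1 and a *large* facility of capacity 3. Both facilities cost 2. The center holds a facility $z$ of capacity $2m$ and cost $\varphi=10m/3-4$.

Opening the large facilities costs $2m$. Let $S$ consist of $z$ and all the small facilities. In its best assignment, each small facility serves one client of its own leaf and $z$ serves the other two. Its facility cost is $16m/3-4$ and its service cost is $2m$.

### 5.2 The analysis

A new facility at a leaf costs 2. It saves at most 2, since two clients must still leave every other leaf. A new copy of $z$ saves nothing. So the first operation does not improve $S$.

For the second operation, suppose $s'$ is at a leaf $v$. The small facility at $v$ has profit 2, and every other small facility has profit 0. The profit of $z$ is $\varphi-2(m-1)+2=4m/3$. It suffices to consider the large facility at $v$. The clients of $z$ fill exactly $2m/3$ copies of it, which cost $4m/3$. Closing the small facility at $v$ requires one further copy, whether or not $z$ is closed. So the profit never exceeds the cost.

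Suppose instead that $s'=z$. The small facilities have total profit at most $m\le\varphi$, and $z$ has profit $\varphi$. Closing $z$ together with a small facility requires two copies. So there is again no improvement, and $S$ is locally optimum with ratio at least $11/3-2/m$.

Now let the search run with all facility costs multiplied by $\delta>0$. If we multiply the distances of the example by $\delta$, then $S$ is locally optimum for the scaled costs. Its true ratio tends to at least $8/3+\delta$.

The UFL example of [1] gives a second bound. Place $m$ clients at distance 1 from a central facility of cost $2(m-1)/\delta$. Attach a free facility to each client by a further edge of length 1, and let all capacities be $m$. The central facility alone is locally optimum for the scaled costs, and its true ratio tends to $1+2/\delta$. The two bounds meet at $\delta=(\sqrt{97}-5)/6$.

**Theorem 5.1.** *With operations priced as above and facility costs scaled by $\delta>0$, the capacitated procedure of [1] has locality gap at least $\max\{8/3+\delta,\ 1+2/\delta\}$. This is $11/3$ for $\delta=1$, and at least $(11+\sqrt{97})/6$ for every $\delta$.*

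The corresponding upper bounds in [1] are 4 and $2+\sqrt3$.

## 6. CONCLUSIONS AND OPEN PROBLEMS

For stopping rules that see only the costs of nearby $k$-median solutions, single swaps cannot beat 5 and $o(\sqrt k)$ swaps cannot beat 3, asymptotically in $k$. For any fixed ratio above 1, $O(\sqrt k)$ swaps carry enough information.

Several questions remain. For fixed $p\ge2$ and large $k$, the best gap lies between $3-o(1)$ and $3+2/p$, and we do not know its value. Our $k$-median lower bounds do not cover rules that also see solutions of other sizes, or algorithms that combine evaluations from distant parts of the search space. Finally, we have narrowed but not settled the capacitated question of [1]: the gap of that procedure lies between $11/3$ and 4.
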